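# Nonparametric Costs in Multidimensional Screening: Identification and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what choices and payments in a single market reveal about the Rochet–Choné screening model. Types have a positive Lipschitz density on a known convex body, and the cost function is strongly convex with Lipschitz gradient. Aryal and Zincenko identify this model when costs are quadratic and separable and the equilibrium satisfies smoothness and rank conditions. We remove these restrictions. If the density is real analytic, or is otherwise determined by its values on the perfectly screened types, then the density and the marginal cost of every product sold are identified, whatever the pattern of bunching. If only excluded consumers are pooled, cost differences between products are identified without this condition. For a regular parametric density and a known menu, we estimate the density parameter at least as precisely as they do, and we estimate the nonparametric cost function at rate $\sqrt n$ in an energy norm. When prices are observed only in the sample, $\sqrt n$-normality for the density parameter survives with up to three attributes, with no smoothness assumption on prices.

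## 1 Introduction

A monopolist offers a menu of products with $J$ continuous attributes to consumers who privately know their tastes for them. To evaluate such a market, an analyst needs the distribution of tastes and the seller's cost function. We ask whether both can be learned from purchases made under one menu, in the model of Rochet and Choné (1998).

The closest work is Aryal and Zincenko (2014, current version; henceforth AZ). They recover the density of the perfectly screened types from marginal prices and extend it to the whole support by analyticity or a parametric form. They then identify a quadratic, additively separable cost function. This step needs smoothness of the optimal prices and two rank conditions on the equilibrium. For polynomial costs they leave identification as a high-level rank condition. Their main estimator is a conditional maximum likelihood estimator based on perfectly screened consumers, and it yields consistent estimates of the $2J$ cost coefficients.

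An earlier version of that paper (Aryal, 2015) already aimed at a nonparametric cost function. The idea of reading the seller's Euler–Lagrange equation as a differential equation for costs belongs to this line of work. However, that equation holds only on the perfectly screened region, and "no distortion at the top" covers only part of the region's boundary. AZ close the system with a functional form.

We close it instead with the seller's optimality conditions for bunched products. The argument has three steps. First, we show that a positive mass of consumers is always perfectly screened, so the extension of the density needs no assumption on the equilibrium. Second, we write the seller's conditions for all products as two integral equations that are linear in the cost function. Third, we use the difference between two candidate cost functions as a test function in these equations. Incentive compatibility makes the resulting quadratic form nonnegative, and its null space can be determined exactly. This replaces every rank condition (Theorem 1).

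The same quadratic form leads to estimators. With a regular parametric density and a known menu, we use all observations in the likelihood and obtain a Gaussian limit for the entire cost function (Theorem 2). With an unknown pricing function, AZ require it to have at least $J+5$ bounded derivatives on the perfectly screened region, which they take as known. For $J\le 3$ we need neither requirement (Theorem A.1).

Several ingredients have precedents. Inverting a seller's first-order conditions for costs is standard with finitely many products (Berry, Levinsohn and Pakes, 1995), as is recovering tastes from marginal prices (Bajari and Benkard, 2005). Luo, Perrigne and Vuong (2018) and Centorrino, Fève and Florens (2026) study identification under nonlinear pricing with scalar types. Optimality conditions obtained by perturbing a multidimensional tariff appear in Wilson (1993) and Spiritus et al. (2025). Our integral equations restate part of the "sweeping" conditions of Rochet and Choné. McCann, Rankin and Zhang (2026) establish those conditions without boundary regularity for uniform types and quadratic costs. We give a direct proof of the part we need, for general primitives.

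Three limitations should be stated at the outset. Under general bunching, point identification of costs uses the density inside the bunches, whereas the quadratic-cost formula of AZ does not. For $J\ge4$ and an unknown pricing function, our rate bound is slower than the $\sqrt n$ rate that AZ obtain under their smoothness conditions. Finally, with an unknown pricing function we prove consistency of the cost estimator but no rate.

**Notations.** We write $|\cdot|$ for the norm of a vector or matrix and for Lebesgue measure, and $x_+=\max\{x,0\}$. The closed ball is $B(t,r)$. Surface measure is $dA$, and $\mathbf n$ is the outward unit normal. The subdifferential of a convex function $g$ is $\partial g$. The letters $\kappa$ and $K$ denote positive constants that may change from line to line.

## 2 The Model

A consumer of type $\theta\in\mathbb R^J$, $J\geq2$, obtains $\theta\cdot q-p$ from buying $q\in\mathbb R^J$ at price $p$. An outside option $q_0$ is available at price $p_0\ge0$ and gives type $t$ the utility $u_0(t)=t\cdot q_0-p_0$. Producing $q$ costs $C(q)$.

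**Assumption 1.**

(a) The support $\mathscr S$ of $\theta$ is compact and convex, with nonempty interior $\Omega$. The density $f$ is positive and Lipschitz on $\mathscr S$.

(b) $C$ is differentiable, $\nabla C$ is Lipschitz, and $(\nabla C(q)-\nabla C(q'))\cdot(q-q')\ge\lambda|q-q'|^2$ for some $\lambda>0$ and all $q,q'$. Also, $p_0\ge C(q_0)$.

This is implied by Assumption 1 of AZ. We do not use their Assumptions 2 and 3.

Let $\mathcal K$ be the set of convex functions $v\ge u_0$ on $\Omega$ with square-integrable gradient. The seller chooses an indirect utility $v\in\mathcal K$ to maximize

$$\Pi(v;f,C)=\int_\Omega\big[t\cdot\nabla v-v-C(\nabla v)\big]f\,dt. \tag{1}$$

This functional is continuous, concave and coercive on $\mathcal K$. It is strictly concave in $\nabla v$ and falls when a positive constant is added to $v$. Hence it has a unique maximizer $u$, as in Rochet and Choné (1998). Define

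$$\mathfrak q=\nabla u,\qquad \mathfrak p(q)=\sup_{t\in\Omega}\{t\cdot q-u(t)\},\qquad \ell_q(t)=t\cdot q-\mathfrak p(q).$$

A consumer chooses $Q=\mathfrak q(\theta)$ and pays $P=\mathfrak p(Q)$. The *product line* $\mathscr Q$ is the support of $Q$.

Let $\Omega_0$ be the set of types in $\Omega$ who choose $q_0$. Let $\Omega_2$ be the set of *perfectly screened* types, whose choice is shared by no other type in $\Omega$. The remaining types form the *bunching region* $\Omega_1$. Finally, $U=\{q:\nabla C(q)\in\Omega\}$ is the nonempty open set of products that are first-best for some interior type.

**Lemma 1.** *Under Assumption 1:*

*(a) $u$ is Lipschitz, $\mathfrak q$ is locally Lipschitz on $\Omega$, and $H=\nabla\mathfrak q$ is symmetric, positive semidefinite and integrable on $\Omega$.*

*(b) $U\subset\mathfrak q(\Omega)$, and $H$ is essentially bounded on $\mathfrak q^{-1}(U)$.*

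*(c) $|\Omega_2|>0$.*

Part (a) is known. The Lipschitz bound is Choné's (see Carlier and Lachand-Robert, 2001). The interior estimate is due to Caffarelli and Lions, and was extended by McCann, Rankin and Zhang (2025). We include a proof because their comparison argument also leads to (b) and (c). Part (b) says that every interior first-best product is sold to someone.

Write $X(t)=t-\nabla C(\mathfrak q(t))$ for the gap between marginal utility and marginal cost. Inside expectations, $X$ and $H$ are evaluated at $\theta$.

**Lemma 2.** *Under Assumption 1 there is a product $q_*\in\mathscr Q$, determined by $u$ and $u_0$ alone, such that every $\phi\in C^1(\mathbb R^J)$ with $\phi(q_*)=0$ satisfies*

$$\mathbb E\big[X^\top H\,\nabla\phi(Q)\big]=\mathbb E\big[\phi(Q)\big], \tag{2}$$

$$\mathbb E\big[\theta\,X^\top H\,\nabla\phi(Q)\big]=\mathbb E\big[\nabla C(Q)\,\phi(Q)\big]. \tag{3}$$

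*If $\Omega_0$ is nonempty, then $q_*=q_0$.*

To interpret (2), raise the price of each product $q$ by $\varepsilon\phi(q)$. The right side is the extra revenue from unchanged choices, and the left side is the margin lost through substitution. Equation (3) adds the condition for changing the products' attributes.

**Example 1** (Wilson, 1993). Let $\theta$ be uniform on the positive quarter of the unit disk, with $C(q)=|q|^2/2$, $q_0=0$ and $p_0=0$. Then $\mathfrak q(t)=\frac12(3-|t|^{-2})_+\,t$. Types with $|t|^2\le1/3$ are excluded, and $\Omega_1$ is empty. This case is special: see McCann and Zhang (2024) for the intricate bunching that arises on a square.

## 3 Identification

The analyst knows $\mathscr S$, the outside option, and the distribution of $(Q,P)$. We first recover the demand side.

**Lemma 3.** *Under Assumption 1, $u(t)$ is the maximum of $t\cdot q-p$ over the support of $(Q,P)$. Hence $\mathfrak q$, $H$, $q_*$ and the regions $\Omega_0,\Omega_1,\Omega_2$ are identified. Moreover, $f$ is identified almost everywhere on $\Omega_2$.*

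This parallels Lemmas 2 and 3 of AZ, without their conditions on the equilibrium. Next, we measure differences between cost functions by the *energy*

$$\|\phi\|_H^2=\mathbb E\big[\nabla\phi(Q)^\top H\,\nabla\phi(Q)\big].$$

Although $H$ is singular on bunches, the energy controls both levels and slopes.

**Lemma 4.** *Under Assumption 1, every $\phi\in C^1(\mathbb R^J)$ satisfies*

$$\mathbb E|\phi(Q)-\phi(q_*)|+\|\nabla\phi\|_{L^2(U)}\le K\|\phi\|_H .$$

We can now state the main result.

**Theorem 1.** *Let $(f,C)$ and $(\tilde f,\tilde C)$ satisfy Assumption 1 with the same support and outside option. Suppose they generate the same distribution of $(Q,P)$.*

*(a) Suppose that $f$ and $\tilde f$ are real analytic on $\Omega$, or belong to any class whose members coincide whenever they agree almost everywhere on $\Omega_2$. Then $\tilde f=f$, the difference $\tilde C-C$ is constant on $\mathscr Q$, and $\nabla\tilde C=\nabla C$ at every point of $\mathscr Q$.*

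*(b) Suppose instead that $H(\theta)$ is almost surely a function of $Q$, as is the case when $|\Omega_1|=0$. Then, with no further restriction on the densities, $\tilde C-C$ is constant on $\mathscr Q$. In particular, $\nabla\tilde C=\nabla C$ on the interior of $\mathscr Q$, which contains $U$.*

*(c) In all cases, with $\tilde X(t)=t-\nabla\tilde C(\mathfrak q(t))$,*

$$\|\tilde C-C\|_H^2\le\int_{\Omega_1}\frac{(\tilde f-f)^2}{f}\,\tilde X^\top H\tilde X\,dt .$$

Part (a) covers the analytic and parametric families considered by AZ. It identifies the full vector of marginal costs even where the product line is locally a curve. The condition in (b) can be checked from the data by Lemma 3. It holds in Example 1. Part (c) shows that errors in extrapolating the density matter only on $\Omega_1$.

The result is constructive. For a density $g$ and a function $c$ with $c(q_*)=0$, let

$$\mathcal D(c;g)=\int_\Omega\Big[\tfrac12\big(t-\nabla c(\mathfrak q)\big)^\top H\big(t-\nabla c(\mathfrak q)\big)+c(\mathfrak q)\Big]g\,dt .$$

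Put $C_*=C-C(q_*)$. Expanding the square and applying (2) gives

$$\mathcal D(c;f)=\mathcal D(C_*;f)+\tfrac12\|c-C_*\|_H^2 . \tag{4}$$

So the cost function solves a least-squares problem built from demand-side objects.

### 3.1 Discussion

#### 3.1.1 Cost Specification

The conclusion of Theorem 1(a) cannot be extended much. A constant added to $C$ does not affect choices. Nor does a small nonnegative smooth bump supported away from $\mathscr Q\cup\{q_0\}$, since it leaves the profit from $u$ unchanged and cannot raise the profit from any other $v$.

#### 3.1.2 Density Specification

When $H$ varies within bunches, substitution between bunched products depends on how types are spread inside each bunch. This is why (a) restricts the density. We do not determine when that restriction can be dropped beyond case (b).

#### 3.1.3 Boundary Regularity

AZ use continuity of $\mathfrak q$ up to $\partial\Omega$. Chen, Figalli and Zhang (2026) noticed a gap in the published proofs of this property; see McCann, Rankin and Zhang (2026, Remark 1.9). None of our arguments uses it.

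## 4 Estimation

We observe $(Q_i,P_i)$, $i=1,\dots,n$, generated by independent types $\theta_i$. As in Section 4 of AZ, the menu is known in this section, and hence so are $u$, $H$ and $q_*$. Appendix A drops this requirement.

Let $\{f_\gamma:\gamma\in\Gamma\}$ be densities on $\mathscr S$, with $\Gamma\subset\mathbb R^D$ compact.

**Assumption 2.**

(a) $f=f_{\gamma_0}$ with $\gamma_0$ interior to $\Gamma$, and $f_\gamma(t)$ is positive and twice continuously differentiable in $(t,\gamma)$ on $\mathscr S\times\Gamma$.

(b) For $\gamma\ne\gamma_0$, the law of $\mathfrak q(\theta)$ under $f_\gamma$ differs from that of $Q$.

(c) $I=\operatorname{Var}\bar s(Q)$ is nonsingular, where $s=\nabla_\gamma\log f_\gamma|_{\gamma=\gamma_0}$ and $\bar s(Q)=\mathbb E[s(\theta)\mid Q]$.

Parts (b) and (c) follow from conditions (ii) and (iv) in Definition 1 of AZ, by Lemma 3 and (5) below. By Lemma 1(c), they hold automatically for their exponential families, because a nonzero polynomial cannot vanish on $\Omega_2$.

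Let $\Lambda(\cdot\mid q)$ be the conditional law of a uniform point $t\in\mathscr S$ given $\mathfrak q(t)=q$, and put $g_\gamma(q)=\int f_\gamma\,d\Lambda(\cdot\mid q)$. Thus $g_\gamma(q)$ averages $f_\gamma$ over the buyers of $q$. We estimate $\gamma_0$ by

$$\hat\gamma\in\arg\max_{\gamma\in\Gamma}\sum_{i=1}^n\log g_\gamma(Q_i).$$

For costs, let $\mathbb H$ be the Hilbert space obtained by completing $\{\phi\in C^1:\phi(q_*)=0\}$ under $\|\cdot\|_H$, with functions at distance zero identified. By Lemma 4, each $\phi\in\mathbb H$ defines $\phi(Q)\in L^1$ and $\nabla\phi\in L^2(U)$. Following (4), we set

$$\hat C=\arg\min_{c\in\mathbb H}\mathcal D(c;f_{\hat\gamma}).$$

This is a linear problem with no smoothing parameter.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and the menu is known.*

*(a) $\sqrt n(\hat\gamma-\gamma_0)\to_d Z\sim N(0,I^{-1})$. For any Borel set $\tilde S\subset\Omega_2$ with probability $\pi\in(0,1)$,*

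$$I=\Sigma+\frac{\pi}{1-\pi}\,bb^\top+(1-\pi)\operatorname{Var}\big(\bar s(Q)\mid\theta\notin\tilde S\big), \tag{5}$$

*where $\Sigma=\pi\operatorname{Var}(s(\theta)\mid\theta\in\tilde S)$ and $b=\mathbb E[s(\theta)\mid\theta\in\tilde S]$.*

*(b) $\hat C$ exists and is unique, and $\sqrt n(\hat C-C_*)\to_d\sum_{d=1}^D Z_d\dot C_d$ in $\mathbb H$. Here $\dot C_d\in\mathbb H$ is the unique solution of*

$$\langle\dot C_d,\phi\rangle_H=\mathbb E\big[s_d(\theta)\big(X^\top H\nabla\phi(Q)-\phi(Q)\big)\big]\quad\text{for all }\phi\in\mathbb H .$$

*In particular, $\sqrt n(\nabla\hat C-\nabla C)$ has a Gaussian limit in $L^2(U)$.*

The asymptotic variance in Theorem 1 of AZ is $\Sigma^{-1}$. By (5), ours is never larger, and it differs whenever $b\neq0$. Part (b) gives a limit law for an arbitrary cost function, where their Corollary 1 gives consistency for a quadratic one.

### 4.1 An Example

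Take Example 1 with $f_\gamma(t)\propto e^{\gamma\cdot t}$ and $\gamma_0=0$, which is one of the simulation designs in AZ. The matrix $V=\operatorname{Var}\theta$ has diagonal entries $\frac14-\frac{16}{9\pi^2}$ and off-diagonal entries $\frac1{2\pi}-\frac{16}{9\pi^2}$. The exclusion region has probability $1/3$ and conditional variance $V/3$, so $I=\frac89V$. At $n=500$, the asymptotic standard deviation of each component of $\hat\gamma$ is about $0.19$. AZ report a simulated standard deviation of about $0.42$ for their estimator.

## 5 Conclusion

Once the type density is known, a single optimal menu determines the marginal cost of every product sold, with no functional form for costs and no rank condition. Without bunching, cost differences are identified even when the density cannot be extrapolated. Two questions remain open here. One is the sharp identified set under general bunching with an unrestricted density. The other is the rate at which costs can be estimated when the pricing function is unknown.

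## A Appendix: Extensions

### A.1 Estimation under an Unknown Pricing Function

Now the analyst knows only $\mathscr S$, the outside option and the sample. We treat the observed purchases as a menu and set

$$\hat u(t)=\max_{i\le n}\{t\cdot Q_i-P_i\}.$$

The map $\nabla\hat u$ gives each type her favorite observed product. Averages of smooth functions of this choice are accurate, even though $\mathfrak q$ may be irregular near the boundary.

**Lemma A.1.** *Under Assumption 1, for each $\phi\in C^2(\mathbb R^J)$,*

$$\sup_g\Big|\int_\Omega\big[\phi(\nabla\hat u)-\phi(\nabla u)\big]g\,dt\Big|=o_p\big(n^{-2/(J+1)}\big),$$

*where $g$ ranges over functions with supremum norm and Lipschitz constant at most one.*

The first step of the proof is in the spirit of the cap-covering method for random polytopes (Bárány and Larman, 1988). It uses the volume product of a set and its polar, as in Arya, da Fonseca and Mount (2012).

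Let $\Phi_k(q)$ list the nonconstant monomials of degree at most $k$. Let $\bar\Phi_k$ and $\hat W_k$ be the sample mean and covariance of $\Phi_k(Q_i)$. With $\hat m_k(\gamma)=\int\Phi_k(\nabla\hat u)f_\gamma\,dt$, define

$$\check\gamma\in\arg\min_{\gamma\in\Gamma}\ \big(\bar\Phi_k-\hat m_k(\gamma)\big)^\top\hat W_k^{-1}\big(\bar\Phi_k-\hat m_k(\gamma)\big).$$

For costs, fix $M\geq1$. Let $\mathscr C_M$ be the set of differentiable $c$ such that $c(q_0)=0$, $|\nabla c(q_0)|\le M$, and $\nabla c$ is $M$-Lipschitz and strongly monotone with constant $1/M$. We choose the cost under which the observed menu forgoes the least profit:

$$\check C\in\arg\min_{c\in\mathscr C_M}\Big\{\max_{v\in\mathcal K}\Pi(v;f_{\check\gamma},c)-\Pi(\hat u;f_{\check\gamma},c)\Big\}.$$

This criterion is convex in $c$. It is the suboptimality loss used in inverse optimization (Mohajerin Esfahani et al., 2018).

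**Theorem A.1.** *Under Assumptions 1 and 2, there is $k_0$ such that the following hold for each fixed $k\ge k_0$.*

*(a) $\check\gamma-\gamma_0=O_p(n^{-1/2})+o_p(n^{-2/(J+1)})$.*

*(b) If $J\le3$, then $\sqrt n(\check\gamma-\gamma_0)\to_dN(0,I_k^{-1})$. Here $I_k$ is the variance of the linear projection of $\bar s(Q)$ on $(1,\Phi_k(Q))$, and $I_k\uparrow I$ as $k\to\infty$.*

*(c) For every $J$, if $C-C(q_0)\in\mathscr C_M$, then $\max_{\mathscr Q}|\nabla\check C-\nabla C|\to_p0$.*

## B Appendix: Proofs

Optimality of $u$ implies

$$\int_\Omega\big[(v-u)-X\cdot\nabla(v-u)\big]f\,dt\ge0\qquad\text{for all }v\in\mathcal K. \tag{B.1}$$

By convexity of $\mathscr S$, there is $\kappa_0>0$ with $|\mathscr S\cap B(t,r)|\ge\kappa_0r^J$ for all $t\in\mathscr S$ and $r\le r_0:=2\operatorname{diam}\mathscr S$.

### Proof of Lemma 1

*Step 1: $u$ is Lipschitz.* Put $m_0=p_0-C(q_0)$ and $\tilde p=\max\{\mathfrak p,C+m_0\}$, and let $v(t)=\max_q\{t\cdot q-\tilde p(q)\}$. Since $\tilde p(q_0)=p_0$, we have $u_0\le v\le u$, and $v\in\mathcal K$.

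Under $v$, almost every type yields profit at least $m_0$. If a type yields at least $m_0$ under $u$, then $v(t)=u(t)$. The gradients then agree wherever both exist, so the profit from that type is unchanged. Optimality of $u$ therefore forces profit at least $m_0$ almost everywhere. Adding $u\ge u_0$ gives $t\cdot\nabla u-C(\nabla u)\ge t\cdot q_0-C(q_0)$. Strong convexity yields

$$|\nabla u-q_0|\le\frac2\lambda\max_{t\in\mathscr S}|t-\nabla C(q_0)|. \tag{B.2}$$

Extend $u$ continuously to $\mathscr S$, and let $L$ be its Lipschitz constant. Then $\partial\mathfrak p(q)=\{t\in\mathscr S:\ell_q(t)=u(t)\}$.

*Step 2: a width estimate.* Let $\ell$ be affine with slope $q$ in a fixed bounded set. Put $\psi=(\ell-u)_+$, $h=\max_{\mathscr S}\psi>0$, $S=\{\psi>0\}$ and $y=\nabla C(q)$. Suppose that

$$\int_{\partial\Omega}\psi\,(y-t)\cdot\mathbf n\,f\,dA\le K_1h|S|. \tag{B.3}$$

We claim that the convex set $S$ has width at least $\kappa\min\{1,\sqrt h\}$ in every direction, where $\kappa$ depends on $K_1$.

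On $S$ we have $\nabla\psi=q-\nabla u$, so $X\cdot\nabla\psi\ge(t-y)\cdot\nabla\psi+\lambda|\nabla\psi|^2$. Apply (B.1) with $v=u+\psi$ and integrate by parts:

$$\lambda\int|\nabla\psi|^2f\le\int\psi\big[f+\operatorname{div}(f(t-y))\big]+\int_{\partial\Omega}\psi\,(y-t)\cdot\mathbf n\,f\,dA\le Kh|S|.$$

Hence $\int|\nabla\psi|\le K\sqrt h\,|S|$. Concavity of $\psi$ on $S$ gives $\int\psi\ge h|S|/(J+1)$.

Suppose $S$ lies in a slab of width $\delta$, and put $r=2^J\delta/\kappa_0$. If $r>r_0$, there is nothing to prove. Otherwise the slab covers at most $\kappa_0r^J/2$ of any ball of radius $r$. Therefore

$$\frac{\kappa_0}2r^J\int\psi\le\iint_{t,t'\in\Omega,\ |t-t'|\le r}|\psi(t)-\psi(t')|\,dt\,dt'\le Kr^{J+1}\int|\nabla\psi| .$$

This gives $\sqrt h\le K\delta$, proving the claim.

*Step 3: part (a).* Let $t_0$ be at distance at least $d>0$ from $\partial\Omega$. Take $\xi\in\partial u(t_0)$ and $r<d$, and put $w=u-\ell_\xi\geq0$. Suppose $h_0=\max_{B(t_0,r)}w>0$, attained at $t_0+re$ with $|e|=1$. Write $x=(t-t_0)\cdot e$.

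Any subgradient of $w$ at this maximizer is a multiple of $e$, of size at least $h_0/r$. So $w\ge h_0x/r$ when $x\ge r$. Take $\ell=\ell_\xi+h_0(x+r)/(2r)$, whose slope is at most $2L$. Then $S\subset\{|x|\le r\}$ and $\psi(t_0)=h_0/2$.

The cone from $t_0$ over $S\cap\partial\Omega$ lies in $S$, so $A(S\cap\partial\Omega)\le J|S|/d$. Thus (B.3) holds with $K_1=K/d$, and Step 2 gives $h_0\le K_dr^2$ for small $r$. A convex function satisfying this bound uniformly on compact sets has a locally Lipschitz gradient. Finally, the divergence theorem on convex subdomains gives $\int_\Omega\operatorname{tr}H\le L\,A(\partial\Omega)$.

*Step 4: parts (b) and (c).* For $q\in U$ take $\ell=\ell_q+h$ with $0<h\le1$. Since $y\in\Omega$, the left side of (B.3) is nonpositive. So for every $z\in\mathbb R^J$ there are $t,t'\in S$ with $(t-t')\cdot z\ge\kappa\sqrt h\,|z|$. Using $t$ and $t'$ in the definition of $\mathfrak p$,

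$$\mathfrak p(q+z)+\mathfrak p(q-z)-2\mathfrak p(q)\ge\kappa\sqrt h\,|z|-2h .$$

For small $z$, the choice $\sqrt h=\kappa|z|/4$ makes the right side $\kappa^2|z|^2/8$. Hence $\mathfrak p$ is strongly convex on every ball in $U$, with a common modulus.

Let $q\in U$ and $t\in\partial\mathfrak p(q)$. For every $t'$ near $t$, the function $q'\mapsto\mathfrak p(q')-t'\cdot q'$ has a minimum near $q$. So $t'$ is a subgradient of $\mathfrak p$ and lies in $\mathscr S$. Thus $t\in\Omega$ and $q=\mathfrak q(t)$. Strong monotonicity of $\partial\mathfrak p$ then bounds $H$ on $\mathfrak q^{-1}(U)$.

Since $\mathfrak p$ is differentiable almost everywhere, $\mathfrak q(\Omega_2)$ contains almost all of $U$. A locally Lipschitz map sends null sets to null sets, so $|\Omega_2|>0$. ∎

### Proof of Lemma 2

*Step 1: boundary values.* Fix $t_1\in\Omega$. Since $H$ is integrable, the limit $\mathfrak q(t):=\lim_{s\uparrow1}\mathfrak q(t_1+s(t-t_1))$ exists for almost every $t\in\partial\Omega$. Define the finite signed measure

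$$d\sigma=\big[f+\operatorname{div}(fX)\big]\,dt|_\Omega-fX\cdot\mathbf n\,dA|_{\partial\Omega}.$$

Integrate by parts on $t_1+s(\Omega-t_1)$ and let $s\uparrow1$. This gives

$$\int\psi\,d\sigma=\int_\Omega(\psi-X\cdot\nabla\psi)f\,dt \tag{B.4}$$

for every bounded, locally Lipschitz $\psi$ with integrable gradient, with boundary values taken as radial limits. In particular, $\sigma(\mathscr S)=1$.

Let $E$ consist of $\Omega$ together with a Borel set of full measure in $\partial\Omega$ on which the limit $\mathfrak q(t)$ exists, $\partial\Omega$ has a tangent plane, and $u|_{\partial\Omega}$ is differentiable. The set $E$ carries $|\sigma|$, and $\ell_{\mathfrak q(t)}(t)=u(t)$ on $E$. We claim that

$$t\in E\ \text{ and }\ \ell_q(t)=u(t)\quad\Longrightarrow\quad\ell_q\le\ell_{\mathfrak q(t)}\ \text{ on }\mathscr S. \tag{B.5}$$

For $t\in\Omega$ we have $q=\mathfrak q(t)$. For $t\in\partial\Omega$, both $u-\ell_q$ and $u-\ell_{\mathfrak q(t)}$ are minimized at $t$, so $q-\mathfrak q(t)=\alpha\mathbf n(t)$ for some $\alpha$. Monotonicity of subgradients along the segment from $t_1$ gives $(q-\mathfrak q(t))\cdot(t-t_1)\ge0$, so $\alpha\ge0$. This proves (B.5).

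It follows that, for $t,t'\in E$,

$$\ell_{\mathfrak q(t')}(t)=u(t)\iff\mathfrak q(t')=\mathfrak q(t). \tag{B.6}$$

Indeed, the left equality and (B.5) give $\ell_{\mathfrak q(t')}\le\ell_{\mathfrak q(t)}$. Then $\ell_{\mathfrak q(t)}(t')=u(t')$, and (B.5) at $t'$ gives the reverse inequality. The converse is immediate.

*Step 2: positivity.* For an affine function $a$, define the signed measure $\nu_a(B)=\int_{E\cap\mathfrak q^{-1}(B)}a\,d\sigma$. Suppose $a\ge0$ on $\mathscr S$. Let $E_1\subset E$ be a nonempty compact set on which $\mathfrak q$ is continuous, and put $w=\max_{t'\in E_1}\ell_{\mathfrak q(t')}\le u$.

The function $v=\max\{u,w+\varepsilon a\}$ belongs to $\mathcal K$. As $\varepsilon\downarrow0$, $(v-u)/\varepsilon$ converges boundedly to $a\mathbf 1_{\{w=u\}}$. By (B.1), (B.4) and (B.6), $\nu_a(\mathfrak q(E_1))\ge0$.

For any Borel set $B$, Lusin's theorem provides such sets $E_1\subset\mathfrak q^{-1}(B)$ that exhaust $\mathfrak q^{-1}(B)$ up to arbitrarily small $|\sigma|$-measure. Hence $\nu_a\ge0$. In particular, $\nu_1$ is a probability measure.

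*Step 3: concentration.* Let $w$ be affine with $u_0\le w\le u$. Use $v=\max\{u-\varepsilon,w\}$ in (B.1) and let $\varepsilon\downarrow0$. We get $\sigma(\{w<u\})\le0$, that is, $\sigma(\{w=u\})\ge1$.

Taking $w=u_0$ shows that $u(t_*)=u_0(t_*)$ for some $t_*\in E$, and so $u_0=\ell_{q_0}$. Put $q_*=\mathfrak q(t_*)$. By (B.5), $u_0\le\ell_{q_*}$. By (B.6), $q_*$ does not depend on the choice of $t_*$. It equals $q_0$ if $t_*$ can be taken in $\Omega$, which is the case when $\Omega_0\neq\emptyset$.

Taking $w=\ell_{q_*}$ and using (B.6) gives $\nu_1(\{q_*\})\ge1$. So $\nu_1$ is the unit mass at $q_*$. For $a\ge0$ we have $0\le\nu_a\le(\max_{\mathscr S}a)\,\nu_1$. By linearity, every $\nu_a$ is concentrated at $q_*$.

Consequently $\int a\,\phi(\mathfrak q)\,d\sigma=0$ whenever $\phi(q_*)=0$. Apply (B.4) to $\psi=a\,\phi(\mathfrak q)$, whose gradient is $\phi(\mathfrak q)\nabla a+aH\nabla\phi(\mathfrak q)$. The choice $a=1$ gives (2). The choices $a=t_j$ give (3), because $t-X=\nabla C(\mathfrak q)$. ∎

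### Proof of Lemma 3

Since $f>0$ and $\mathfrak q$ is continuous on $\Omega$, the support of $(Q,P)$ is the closure of $\{(\mathfrak q(t),\mathfrak p(\mathfrak q(t))):t\in\Omega\}$. This gives the formula for $u$, which determines the other objects listed.

The set $\partial\mathfrak p(\mathfrak q(t))$ is convex. So $t\in\Omega$ lies in $\Omega_2$ exactly when $\mathfrak p$ is differentiable at $\mathfrak q(t)$, and then $t=\nabla\mathfrak p(\mathfrak q(t))$. For a Borel set $B\subset\Omega_2$, it follows that $\int_Bf$ is the probability that $\nabla\mathfrak p(Q)$ exists and lies in $B$. ∎

### Proof of Lemma 4

We may assume $\phi(q_*)=0$. Put $w=\phi(\mathfrak q)$. By the Cauchy–Schwarz inequality,

$$\int|\nabla w|=\int|H\nabla\phi(\mathfrak q)|\le K\Big(\int\operatorname{tr}H\Big)^{1/2}\|\phi\|_H .$$

Similarly, (2) and the boundedness of $X$ give $|\mathbb Ew(\theta)|\le K\|\phi\|_H$. The $L^1$ Poincaré inequality on $\Omega$ now bounds $\mathbb E|w(\theta)|$.

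On $\mathfrak q^{-1}(U)$, the matrix $H$ is bounded, so $\det H$ is at most $K$ times its smallest eigenvalue. The area formula and Lemma 1(b) give

$$\int_U|\nabla\phi|^2dq\le\int_{\mathfrak q^{-1}(U)}|\nabla\phi(\mathfrak q)|^2\det H\,dt\le K\|\phi\|_H^2 .\qquad∎$$

### Proof of Theorem 1

By Lemma 3, the two structures share $u$, $H$ and $q_*$, and $\tilde f=f$ almost everywhere on $\Omega_2$. Let $\delta=\tilde C-C-(\tilde C-C)(q_*)$, so that $X-\tilde X=\nabla\delta(\mathfrak q)$.

*Part (c).* Apply (2) with $\phi=\delta$ to both structures. The right sides agree because $Q$ has the same law. Thus $\int X^\top H\nabla\delta\,f=\int\tilde X^\top H\nabla\delta\,\tilde f$, or equivalently

$$\|\delta\|_H^2=\int_\Omega(\tilde f-f)\,\tilde X^\top H\,\nabla\delta(\mathfrak q)\,dt. \tag{B.7}$$

The integrand vanishes almost everywhere on $\Omega_2$. It also vanishes almost everywhere on $\Omega_0$, where $\mathfrak q$ is constant. The Cauchy–Schwarz inequality gives (c).

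*Part (a).* Analytic functions on $\Omega$ that agree on a set of positive measure coincide. By Lemma 1(c), $\tilde f=f$ under either hypothesis. Then $\|\delta\|_H=0$ by (B.7). Lemma 4 and continuity give $\delta=0$ on $\mathscr Q$.

Since $H$ is positive semidefinite, we also have $H\nabla\delta(\mathfrak q)=0$ almost everywhere. So the left side of (3) is the same for both structures, and

$$\mathbb E[\nabla\delta(Q)\phi(Q)]=0\quad\text{for all }\phi\in C^1\text{ with }\phi(q_*)=0 .$$

By continuity, $\nabla\delta=0$ on $\mathscr Q\setminus\{q_*\}$. The set $\mathscr Q$ is connected and contains $U$, so $q_*$ is not isolated in it. Hence $\nabla\delta(q_*)=0$ as well.

*Part (b).* Let $\tau(q)$ be the element of least norm in $\partial\mathfrak p(q)$. The map $\mathfrak q$ is constant on the part of the segment from $t$ to $\tau(\mathfrak q(t))$ that lies in $\Omega$. So $H(t)t=H(t)\tau(\mathfrak q(t))$ almost everywhere.

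If $H$ is almost everywhere a function of $\mathfrak q$, then so is $\tilde X^\top H\nabla\delta(\mathfrak q)$. Its integrals against $f$ and $\tilde f$ therefore agree. By (B.7), $\|\delta\|_H=0$, and Lemma 4 gives $\delta=0$ on $\mathscr Q$.

Finally, if $|\Omega_1|=0$, then almost every type either has $H=0$ and $\mathfrak q=q_0$, or is determined by her choice. So the hypothesis of (b) holds. ∎

### Proof of Theorem 2

*Part (a).* The function $g_\gamma$ is the density of $\mathfrak q(\theta)$ under $f_\gamma$, with respect to the image of Lebesgue measure under $\mathfrak q$. It is bounded away from zero and has two continuous, uniformly bounded derivatives in $\gamma$. Its score at $\gamma_0$ is $\bar s(Q)$.

Together with Assumption 2(b) and (c), these facts verify the standard conditions for consistency and asymptotic normality of maximum likelihood (Newey and McFadden, 1994, Theorems 2.5 and 3.3). Formula (5) is the variance decomposition of $\bar s(Q)$ according to whether $\theta\in\tilde S$. It uses $\mathbb E\bar s(Q)=0$ and $\bar s(Q)=s(\theta)$ on $\Omega_2$.

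*Part (b).* For a bounded function $g$, define

$$a_g(c,\phi)=\int\nabla c(\mathfrak q)^\top H\nabla\phi(\mathfrak q)\,g,\qquad b_g(\phi)=\int\big[t^\top H\nabla\phi(\mathfrak q)-\phi(\mathfrak q)\big]g .$$

By Lemmas 1(a) and 4, these forms extend to $\mathbb H$, with norms at most $K\|g\|_\infty$. They are linear in $g$. Moreover, $a_{f_\gamma}$ is coercive, uniformly in $\gamma$.

Up to a constant, $\mathcal D(c;g)=\frac12a_g(c,c)-b_g(c)$. So $\mathcal D(\cdot\,;f_\gamma)$ has a unique minimizer $C_\gamma$, characterized by $a_{f_\gamma}(C_\gamma,\cdot)=b_{f_\gamma}$. By (2), $C_{\gamma_0}=C_*$.

The map $\gamma\mapsto f_\gamma$ is continuously differentiable in the supremum norm, and operator inversion is smooth. Hence $\gamma\mapsto C_\gamma$ is continuously differentiable into $\mathbb H$. Differentiating its defining equation at $\gamma_0$ gives the equation for $\dot C_d$. The delta method and Lemma 4 complete the proof. ∎

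### Proof of Lemma A.1

Put $e=u-\hat u$ and $r_n=n^{-2/(J+1)}$. The function $e$ is nonnegative, $2L$-Lipschitz, and zero at each $\theta_i$. Thus $e\le\tau_0:=Lr_0$, and $e\to0$ uniformly almost surely.

*Step 1: for $0<\tau\le\tau_0$,*

$$\mathbb E\,|\{e>2\tau\}|\le Kn^{-2}\tau^{-J}. \tag{B.8}$$

For a large constant $R$, define

$$S(q)=\{t\in\mathscr S:u(t)-\ell_q(t)\le\tau\},\quad N(t)=\{q\in B(0,R):t\in S(q)\},\quad V(t)=\sup_{q\in N(t)}|S(q)| .$$

Suppose $t,z\in S(q)$ and some $\theta_i$ equals $(t+z)/2$. With $w=u-\ell_q\ge0$, convexity gives

$$\hat u(t)-\ell_q(t)\ge w(\theta_i)+\nabla w(\theta_i)\cdot(t-\theta_i)\ge2w(\theta_i)-w(z)\ge-\tau .$$

So $e(t)\le2\tau$. For fixed $t$, these midpoints fill a set of volume $2^{-J}|S(q)|$. Therefore

$$\Pr(e(t)>2\tau)\le e^{-\kappa nV(t)}\le K(nV(t))^{-2}.$$

Now fix $t\in\Omega$, and put $S=S(\mathfrak q(t))$ and $w=u-\ell_{\mathfrak q(t)}$. Let

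$$\Xi=\{\xi:\xi\cdot(z-z')\le\tau\text{ for all }z,z'\in S\}.$$

The set $S$ contains $\mathscr S\cap B(t,\tau/2L)$, and hence a ball of radius $\kappa\tau$. So $\Xi$ is bounded uniformly in $t$ and $\tau$. By John's theorem, $S$ lies in an ellipsoid of volume at most $J^J|S|$, so $|\Xi|\ge\kappa\tau^J/|S|$.

Since $w$ is convex and $w(t)=0$, each $\xi\in\Xi$ satisfies $\xi\cdot(z-t)\le\max\{\tau,w(z)\}$ for all $z\in\mathscr S$. This implies $t\in S(\mathfrak q(t)+\xi)$. For $R$ large we conclude that $|N(t)|\ge\kappa\tau^J/V(t)$. By Fubini's theorem,

$$\int\frac{dt}{V(t)^2}\le\frac K{\tau^J}\int\frac{|N(t)|}{V(t)}\,dt\le\frac K{\tau^J}\int_{B(0,R)}\int_{S(q)}\frac{dt}{|S(q)|}\,dq\le\frac K{\tau^J}.$$

This proves (B.8).

*Step 2.* Let $\mathcal M$ be the set of measures on $\mathscr S$ with $\mu(B(t,r))\le r^{J-1}$ for all balls. We show that

$$\rho_n:=\sup_{\mu\in\mathcal M}\int e\,d\mu\quad\text{satisfies}\quad\mathbb E\rho_n=o(r_n).$$

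For $r\le r_0$, let $D_r(t)$ be the maximum of $u(t)+u(z)-2u(\frac{t+z}2)$ over $z\in\mathscr S\cap B(t,r)$. For such $z$, convexity of $\hat u$ and $\hat u\le u$ give $e(t)\le2e(\frac{t+z}2)+D_r(t)$. So if $e(t)>5\tau$ and $D_r(t)\le\tau$, then $e>2\tau$ on a subset of $B(t,r)$ of volume at least $\kappa r^J$. Fubini's theorem gives, for $\mu\in\mathcal M$,

$$\mu\{e>5\tau\}\le\frac Kr\,|\{e>2\tau\}|+\mu\{D_r>\tau\}. \tag{B.9}$$

We need two facts about the last term. First, it vanishes for $r=\tau/L$, because $D_r\le Lr$. Second, for each fixed $\beta>0$,

$$\sup_{\mu\in\mathcal M}\mu\{D_r>\beta r\}\to0\quad\text{as }r\to0. \tag{B.10}$$

To prove (B.10), suppose $D_r(t)>\beta r$ and let $B=\mathscr S\cap B(t,r)$. Let $a$ be the affine function such that $u-a$ and its gradient have mean zero on $B$. Then $\max_B|u-a|>\beta r/4$. Since $u-a$ is $2L$-Lipschitz, $\int_B|u-a|\ge\kappa_\beta r^{J+1}$.

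Two applications of the Poincaré inequality on the convex set $B$ give $\int_B|H|\ge\kappa_\beta r^{J-1}$. For small $r$, at least half of this lower bound comes from the set $\{|H|>r^{-1/2}\}$. Integrating in $t$ against $\mu$,

$$\mu\{D_r>\beta r\}\le K_\beta\int_{\{|H|>r^{-1/2}\}}|H|\,dt .$$

The right side tends to zero because $H$ is integrable. This proves (B.10).

Now write $\int e\,d\mu=5\int_0^{\tau_0}\mu\{e>5\tau\}\,d\tau$. Fix $\eta\in(0,1)$ and $T>1$, and recall that $n^{-2}=r_n^{J+1}$. We bound the expected supremum over $\mu$ on three ranges.

- The range $\tau\le\eta r_n$ contributes at most $K\eta r_n$.
- For $\tau\ge r_n/\eta$, use (B.8) and (B.9) with $r=\tau/L$. The contribution is at most $K\eta^Jr_n$.
- In between, bound the integrand by its value at $\tau=\eta r_n$. Use (B.8), (B.9) with $r=Tr_n$, and (B.10). The contribution is at most $K\eta^{-J-1}r_n/T+o(r_n)$.

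Letting $n\to\infty$, then $T\to\infty$, and then $\eta\to0$ gives $\mathbb E\rho_n=o(r_n)$.

*Step 3.* Extend $u$ to $\mathbb R^J$ as $\max_{q\in\mathscr Q}\ell_q$. Mollify $u$ and $\hat u$ with the same kernel to get smooth, convex, $L$-Lipschitz functions $v\ge\hat v$. Then

$$\phi(\nabla v)-\phi(\nabla\hat v)=Y\cdot\nabla(v-\hat v),\qquad Y=\int_0^1\nabla\phi\big(s\nabla v+(1-s)\nabla\hat v\big)\,ds .$$

We have $|Y|\le K$ and, by convexity, $|\operatorname{div}Y|\le K(\Delta v+\Delta\hat v)$. Integration by parts bounds $|\int_\Omega gY\cdot\nabla(v-\hat v)|$ by

$$K\int_\Omega(v-\hat v)(1+\Delta v+\Delta\hat v)\,dt+K\int_{\partial\Omega}(v-\hat v)\,dA .$$

Each measure here is at most $K$ times a member of $\mathcal M$. For the Laplacians this follows from the divergence theorem on balls, and for $dA$ from convexity of $\Omega$. As the mollification vanishes, $v-\hat v\to e$ uniformly and the gradients converge almost everywhere. So the supremum in the lemma is at most $K\rho_n$. ∎

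### Proof of Theorem A.1

*Parts (a) and (b).* Let $m_k(\gamma)=\int\Phi_k(\mathfrak q)f_\gamma$ and $W_k=\operatorname{Var}\Phi_k(Q)$. The matrix $W_k$ is nonsingular because $\mathscr Q\supset U$. The Jacobian of $m_k$ at $\gamma_0$ is $G_k=\operatorname{Cov}(\Phi_k(Q),\bar s(Q))$, so $I_k=G_k^\top W_k^{-1}G_k$. Polynomials are dense in $L^2$ of a compactly supported law, so $I_k\uparrow I$.

Choose $k_1$ with $I_{k_1}$ nonsingular. Then $m_{k_1}$ is injective on an open neighborhood $\mathcal N$ of $\gamma_0$. The compact sets $\{\gamma\in\Gamma\setminus\mathcal N:m_k(\gamma)=m_k(\gamma_0)\}$ decrease in $k$. Their intersection is empty by Assumption 2(b), since moments determine a compactly supported law. So they are empty for all $k\ge k_0$, for some $k_0\ge k_1$. For such $k$, $\gamma_0$ is the only solution of $m_k(\gamma)=m_k(\gamma_0)$.

Apply Lemma A.1 with $g$ proportional to $f_\gamma$ and to its $\gamma$-derivatives. It shows that $\hat m_k-m_k$ and its Jacobian are $o_p(r_n)$, uniformly on $\Gamma$. Hence $\check\gamma\to_p\gamma_0$. Expanding the first-order condition gives

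$$\check\gamma-\gamma_0=\big(I_k^{-1}G_k^\top W_k^{-1}+o_p(1)\big)\big(\bar\Phi_k-m_k(\gamma_0)+o_p(r_n)\big).$$

The central limit theorem gives (a). It also gives (b), because $r_n\le n^{-1/2}$ when $J\le3$.

*Part (c).* The set $\mathscr C_M$ is compact under locally uniform convergence of functions and gradients. For $c\in\mathscr C_M$ and any $f_\gamma$, the maximizer of (1) satisfies (B.2) with a common bound, and it equals $u_0$ at some point of $\mathscr S$. So $\max_{\mathcal K}\Pi(\cdot\,;f_\gamma,c)$ is jointly continuous in $(\gamma,c)$.

Also, $\hat u\to u$ uniformly and $\nabla\hat u\to\nabla u$ boundedly almost everywhere, almost surely. The sample criterion therefore converges in probability, uniformly on $\mathscr C_M$, to the continuous function

$$c\mapsto\max_{v\in\mathcal K}\Pi(v;f,c)-\Pi(u;f,c)\ \ge0 .$$

This function vanishes at $C-C(q_0)$. If it vanishes at $c$, then $u$ is optimal for $(f,c)$. Theorem 1(a), applied to the class $\{f\}$, then gives $\nabla c=\nabla C$ on $\mathscr Q$. By compactness, the function is bounded away from zero on $\{c:\max_{\mathscr Q}|\nabla c-\nabla C|\ge\varepsilon\}$ for each $\varepsilon>0$. This proves (c). ∎
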